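# A Servant That Stays Hired: The price of lasting agreement in Pareto-optimal sequential decision-making

Claude

*Autonomous unpublished manuscript*

## Abstract

Critch and Russell showed that a Pareto-optimal agent serving principals with different priors settles bets between them, transferring priority to whoever predicts better. The resulting gains depend on the losers honoring the contract. We ask how much of the Pareto frontier survives when any coalition, after any history, may try to seize the agent.

Let $q$ measure the chance that a seizure succeeds, and let $\Lambda$ be the principals' disagreement in nats plus a term logarithmic in the cost of trying. We prove that if $q\Lambda\le 1/e$, every policy can be repaired so that no coalition ever wants to seize the agent. Each principal keeps essentially a fraction $s\ge 1/e$ of her expected utility, where $s\ln(1/s)=q\Lambda$. There is no further dependence on the horizon, the environment, or the number of principals. The law is asymptotically exact: below the threshold $1/e$ no larger fraction can be guaranteed, and above it there may be no lasting agreement at all.

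## 1 Introduction

Suppose several nations agree to share one powerful AI system instead of racing to build their own. *Will they still want to share it once they have seen what it does?*

Critch and Russell (2017) describe what an efficient shared agent does. It maximizes a weighted sum of its principals' expected utilities, and it multiplies each weight by the probability that the principal assigned to the observations so far. Everyone likes this arrangement in advance, since everyone expects to be proved right. Afterwards, those who were wrong may be left with nothing. In their discussion of contract design, Critch and Russell make the benefits conditional on the principals continuing to honor the contract. They leave open when this condition can be met.

An obvious remedy is to give the losers a small chance, at every step, that the agent will change course in their favor. But these chances accumulate, so a long plan is rarely finished. Moreover, the new course creates new losers, who must be appeased in turn. That lowers the value of the original concession and forces it to be larger. It is not clear that this process ends in any stable policy.

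We determine when it does. Say that a coalition holding a fraction $b$ of the total power can seize the agent with probability $qb$, at a small cost $\varepsilon$. Call a policy *durable* if no coalition ever gains by trying. Let $D$ be a Rényi divergence between the priors, and put

$$\Lambda=1+D+3\ln(1+1/\varepsilon). \tag{1}$$

Our main result (Theorem 1) is that, when $q\Lambda\le1/e$, every policy has a durable repair that preserves a fraction $s$ of everyone's expected utility, up to an additive $\varepsilon$, where

$$s\ln(1/s)=q\Lambda .$$

Theorem 2 shows that both this curve and its endpoint $1/e$ are asymptotically best possible. By comparison, exactly Pareto-optimal policies can require $q\le2\varepsilon$, which is exponentially more demanding.

The repair has a simple description. At each step the agent solves a Nash bargaining problem with one extra party at the table: the plan currently in force, whose utility is its own probability of being kept.

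### 1.1 Related work

**Shared agents.** The priority-shifting rule is due to Critch (2017) and Critch and Russell (2017), and was developed by Desai, Critch and Russell (2018). The impoverishment of poor predictors is familiar from market selection (Blume and Easley, 2006). These works assume that contracts are enforced.

**Limited commitment.** Thomas and Worrall (1988), Kocherlakota (1996), and Marcet and Marimon (2019) characterize optimal contracts from which individuals may withdraw. A party's weight rises when her participation constraint binds. Beker and Espino (2015) allow differing beliefs, and Zhang, Cheng and Conitzer (2022) give planning algorithms under participation constraints. Our question is whether a feasible contract exists in an arbitrary environment, against all coalitions, and what it costs. Random abandonment of plans appears in macroeconomics as a model of imperfect commitment (Roberds, 1987; Debortoli and Nunes, 2010). Here its rate is a design variable.

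**Cores and proportional fairness.** Durability is an approximate sequential core, in the tradition of Gale (1978) and Predtetchinski, Herings and Peters (2002), whose exact cores can be empty. In static problems, Nash bargaining yields core lotteries (Fain, Goel and Munagala, 2016), and approximate proportional fairness yields the approximate core (Ebadian et al., 2022). We borrow this implication as Lemma 1. Banerjee et al. (2023) obtain logarithmic fairness guarantees for online public decisions, evaluated over the whole allocation. We know of no earlier result of this kind that holds conditionally on every history of a general controlled process, even with a common prior.

**Conflict.** The model of conflict as a costly lottery follows Fearon (1995). Powell (2004) shows that rapid shifts in power can make conflict unavoidable. In our negative results, power never shifts.

## 2 Notation

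There are $k$ principals, indexed by $i$ and $j$. Principal $j$ has *power* $b_j>0$, where $\sum_jb_j=1$. For a coalition $C$ we write $b(C)=\sum_{j\in C}b_j$.

For $0<x\le1/e$, let $\psi(x)$ be the unique $s\in[1/e,1)$ with $s\ln(1/s)=x$. This function is decreasing, with $\psi(x)=1-x+O(x^2)$ near zero and $\psi(1/e)=1/e$.

## 3 Formalism

*N.B.: As in Critch and Russell (2017), priors and utility functions are common knowledge.*

### 3.1 Serving multiple principals

A *problem* is a finite tree of histories. At a nonterminal history $h$, the agent takes an action $a$, receives an observation $o$, and arrives at $hao$. Principal $j$ assigns this observation probability $P^j(o\mid h,a)>0$. She assigns utility $U^j(z)\in[0,1]$ to each terminal history $z$.

This covers any family of compatible finite POMDPs, in the sense of Critch and Russell, that agree on which observations are possible. Take $P^j$ to be principal $j$'s predictive distribution and $U^j(z)$ her normalized expected utility given $z$. No Markov or additivity assumption is made.

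A *policy* $\pi$ assigns a distribution over actions to each nonterminal history. We write $V^j(\pi\mid h)$ for principal $j$'s expected utility, under her own prior, when $\pi$ is followed from $h$. At the root we write $V^j(\pi)$. A history is *reachable* if $\pi$ gives positive probability to all its actions.

A *plan at $h$* is a deterministic policy for the subtree at $h$. By Kuhn's theorem, policies are equivalent to lotteries over plans. A plan is *efficient at $h$* if it maximizes $\sum_jw_jV^j(\,\cdot\mid h)$ for some strictly positive weights. We use two standard facts.

- The attainable payoff vectors form a polytope, so every Pareto-optimal policy is a lottery over efficient plans.
- If an efficient plan takes action $a$ at $h$, it is efficient at $hao$ for the weights $w_jP^j(o\mid h,a)$. This is the priority-shifting rule.

**Definition 1 (Disagreement).** Let $P^j_{\sigma,h}$ be principal $j$'s distribution over terminal histories when plan $\sigma$ is followed from $h$. Put

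$$D=\max_{i,h,\sigma}\ \sum_jb_j\ln\sum_z\frac{P^i_{\sigma,h}(z)^2}{P^j_{\sigma,h}(z)},\qquad D_\infty=\max_{i,j,h,\sigma,z}\ \ln\frac{P^i_{\sigma,h}(z)}{P^j_{\sigma,h}(z)},$$

where $z$ ranges over the terminal histories that $\sigma$ can reach from $h$.

Thus $D$ is a power-weighted Rényi divergence of order two, and $0\le D\le D_\infty$. Our positive results need only a bound on $D$. Our negative results hold even under a bound on $D_\infty$.

### 3.2 Durable policies

Fix $q,\varepsilon\in(0,1]$. At any history, a coalition $C$ may try to seize the agent. Each member pays $\varepsilon$. With probability $q\,b(C)$ the coalition succeeds and installs a policy of its choice. Otherwise its members receive utility zero.

One can read $q$ as the weakness of the system's safeguards, or as the chance that a race for control ends without disaster. Full commitment is the limit $q\to0$.

**Definition 2 (Durability).** A nonempty coalition $C$ *blocks* $\pi$ at $h$ if some policy $\rho$ satisfies

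$$q\,b(C)\,V^j(\rho\mid h)-\varepsilon>V^j(\pi\mid h)\qquad\text{for all }j\in C.$$

A policy is *durable* if no coalition blocks it at any reachable history.

Durability includes histories that every principal considered unlikely, so it does not depend on anyone's prior being correct.

*N.B.: The agent may also publish the outcomes of its internal lotteries, in which case values are conditioned on those outcomes too. Theorems 1 and 2 hold under either convention.*

### 3.3 Example: the cake, revisited

In Critch and Russell's example, Alice is 90% sure that a cake is red, and Bob is 90% sure that it is green. The agent sees the color, then gives the cake to one of them or splits it. After rescaling, each values no cake, half a cake and a whole cake at $0$, $2/3$ and $1$. Give them equal power.

**Proposition 1.** *If $q>2\varepsilon$, no Pareto-optimal policy for the cake problem is durable.*

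*Proof.* A Pareto-optimal policy maximizes $V^1+rV^2$ for some $r>0$. Once the color is seen, Bob's relative weight is $r/9$ or $9r$. At least one of these lies outside $[1/2,2]$, and for that color the only optimal action gives one principal the whole cake. The other then has value zero and blocks alone, since $q/2-\varepsilon>0$. ∎

This particular block is easy to remove by splitting the cake with probability $3q/4$. Our task is to make such concessions over arbitrarily many steps without paying for each step separately.

### 3.4 Certifying durability

**Lemma 1 (Fairness Lemma).** *No coalition blocks $\pi$ at $h$ if every efficient plan $\rho$ at $h$ satisfies*

$$\sum_jb_j\,\frac{V^j(\rho\mid h)+\varepsilon}{V^j(\pi\mid h)+\varepsilon}\le\frac1q. \tag{2}$$

*Proof.* As a function of $\rho$, the left side is a positively weighted sum of values plus a constant. It is therefore maximized by an efficient plan, and (2) holds for all policies $\rho$. If $C$ blocked using $\rho$, each member's ratio would exceed $1/(q\,b(C))$. The sum would then exceed $1/q$. ∎

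### 3.5 Giving the plan a seat at the table

Fix a parameter $\beta>1$. The *repairing agent* always holds a plan. When it arrives at $h$ holding $\sigma$, it runs a lottery. With probability $\theta_\rho$ it replaces $\sigma$ by the efficient plan $\rho$ at $h$. With the remaining probability $1-\theta$, where $\theta=\sum_\rho\theta_\rho$, it keeps $\sigma$. It then takes the action prescribed by the plan it holds.

We define the lotteries by backward recursion, for all plans at once. At a terminal history put $W^j(\sigma,z)=U^j(z)+\varepsilon$. At a nonterminal history $h$, for each plan $\sigma$ with first action $a$, put

$$X^j(\sigma,h)=\sum_oP^j(o\mid h,a)\,W^j(\sigma,hao).$$

Then choose the lottery for $(\sigma,h)$ to maximize

$$(\beta-1)\ln(1-\theta)+\sum_jb_j\ln\Big((1-\theta)X^j(\sigma,h)+\sum_\rho\theta_\rho X^j(\rho,h)\Big). \tag{3}$$

Let $\theta(\sigma,h)$ be the resulting replacement probability, and let $W^j(\sigma,h)$ be the resulting argument of the $j$th logarithm.

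So $W^j(\sigma,h)$ is principal $j$'s expectation of $U^j+\varepsilon$ just before the lottery. Likewise, $X^j(\sigma,h)$ is her expectation just after a lottery that leaves the agent holding $\sigma$. All these numbers lie in $[\varepsilon,1+\varepsilon]$, so the maximum in (3) is attained, with $\theta<1$.

Expression (3) is the logarithm of a weighted Nash product in which the plan in force has weight $\beta-1$. The next lemma says that the resulting bargain is reasonably fair to the principals, and that it risks the plan only in exchange for a gain to them.

**Lemma 2 (Bargaining Lemma).** *For every plan $\sigma$ and every efficient plan $\rho$ at a nonterminal history $h$,*

$$\sum_jb_j\frac{X^j(\rho,h)}{W^j(\sigma,h)}\le\beta, \tag{4}$$

$$(\beta-1)\ln\frac1{1-\theta(\sigma,h)}\le\sum_jb_j\ln\frac{W^j(\sigma,h)}{X^j(\sigma,h)}. \tag{5}$$

*Proof.* Consider using the optimal lottery with probability $1-t$ and replacing $\sigma$ by $\rho$ with probability $t$. This multiplies $1-\theta$ by $1-t$, and changes $W^j(\sigma,h)$ to $(1-t)W^j(\sigma,h)+tX^j(\rho,h)$. The derivative of (3) at $t=0$ is

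$$-(\beta-1)+\sum_jb_j\Big(\frac{X^j(\rho,h)}{W^j(\sigma,h)}-1\Big).$$

It must be nonpositive, which gives (4). Comparing the optimal lottery with the lottery $\theta=0$ gives (5). ∎

The main step is to add up (5) along a trajectory. Under a principal's own prior, her gains cannot compound for long, because her current expectation already includes all future concessions. The disagreement controls how much longer they can compound under someone else's prior. With $\Lambda$ as in (1), put

$$s_\beta=\exp\Big(-\frac{\Lambda-1}{\beta-1}\Big).$$

**Lemma 3 (Survival Lemma).** *Suppose the agent arrives at $h$ holding $\sigma$. Every principal $i$ assigns probability at least $s_\beta$ to $\sigma$ never being replaced. Moreover,*

$$W^i(\sigma,h)\ge s_\beta\big(V^i(\sigma\mid h)+\varepsilon\big),$$

*and the same bound holds for $X^i(\sigma,h)$ when $h$ is nonterminal.*

*Proof.* Write $P^j$ for $P^j_{\sigma,h}$ and $\mathbb E^j$ for expectation under it. Put $K=1+1/\varepsilon$. For a terminal history $z$ that $\sigma$ can reach from $h$, define

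$$S(z)=\prod_g\big(1-\theta(\sigma,g)\big),\qquad R_j(z)=\prod_g\frac{W^j(\sigma,g)}{X^j(\sigma,g)},$$

where $g$ ranges over the nonterminal histories on the path from $h$ to $z$, including $h$. According to principal $i$, the agent reaches $z$ without ever replacing $\sigma$ with probability $P^i(z)S(z)$. By (5),

$$(\beta-1)\ln\frac1{S(z)}\le\sum_jb_j\ln R_j(z). \tag{6}$$

Since $X^j(\sigma,g)$ is principal $j$'s expectation of the next value of $W^j$, backward induction gives

$$\mathbb E^j\big[R_j\cdot(U^j+\varepsilon)\big]=W^j(\sigma,h)\le1+\varepsilon.$$

Hence $\mathbb E^j[R_j]\le K$.

Now let $f$ be any function of $z$ with values in $[\varepsilon,1+\varepsilon]$. Define the distribution $Q=fP^i/\mathbb E^i[f]$, so that $Q/P^i\le K$. We have the identity

$$\ln R_j=\ln\frac{R_jP^j}{Q}+\ln\frac{(P^i)^2}{P^jQ}+2\ln\frac{Q}{P^i}.$$

Take expectations under $Q$ and apply Jensen's inequality to the first two terms, as in the Donsker–Varadhan change of measure. This yields

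$$\mathbb E_Q[\ln R_j]\le\ln K+\ln\sum_z\frac{P^i(z)^2}{P^j(z)}+2\ln K.$$

Averaging with weights $b_j$ and using (6),

$$(\beta-1)\,\mathbb E_Q[\ln(1/S)]\le D+3\ln K=\Lambda-1.$$

By Jensen's inequality again, $\mathbb E_Q[S]\ge s_\beta$. Equivalently,

$$\mathbb E^i[Sf]\ge s_\beta\,\mathbb E^i[f].$$

A constant $f$ gives the first claim. The choice $f=U^i+\varepsilon$ gives the bound on $W^i$, because runs in which $\sigma$ is replaced contribute nonnegatively. Averaging that bound over the children of $h$ gives the bound on $X^i$. ∎

Lemma 3 applies to the replacement plans as well as to the original one. Applying it to $X^j(\rho,h)$ in (4), we obtain

$$\sum_jb_j\,\frac{V^j(\rho\mid h)+\varepsilon}{W^j(\sigma,h)}\le\frac{\beta}{s_\beta} \tag{7}$$

for every plan $\sigma$ and every efficient plan $\rho$ at $h$. It remains to choose $\beta$.

**Theorem 1 (Durable control theorem).** *Suppose $q\Lambda\le1/e$, and let $s=\psi(q\Lambda)$. For every policy $\pi_0$ there is a durable policy $\pi$ with*

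$$V^j(\pi)+\varepsilon\ \ge\ s\,\big(V^j(\pi_0)+\varepsilon\big)\qquad\text{for every principal }j.$$

*Furthermore, $\pi$ can be implemented so that:*

1. *every principal assigns probability at least $s$ to the agent following $\pi_0$ from start to finish;*
2. *if $\pi_0$ is Pareto-optimal, then at every reachable history the agent holds an efficient plan, and each principal's expectation of $U^j+\varepsilon$, given that plan, is at least $s$ times what full commitment to it would give her.*

*Proof.* Put $\beta=s/q$. Since $s\ln(1/s)=q\Lambda$ and $s\ge1/e$,

$$(\beta-1)\ln(1/s)=\Lambda-\ln(1/s)\ge\Lambda-1>0.$$

Hence $\beta>1$ and $s_\beta\ge s$, so the right side of (7) is at most $1/q$.

Let $\pi$ draw an initial plan according to $\pi_0$ and then run the repairing agent. Lemma 3 gives the payoff bound and claim 1. It also gives claim 2, because replacement plans are efficient and efficient plans remain so.

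Blocking is impossible at terminal histories, so consider a nonterminal $h$. If lotteries are published, the principals know the plan $\sigma$ in force, and their expectations of $U^j+\varepsilon$ are $W^j(\sigma,h)$. Then (7) and Lemma 1 rule out blocking.

If lotteries are secret, those expectations are $\sum_\sigma\alpha_\sigma W^j(\sigma,h)$, where $\alpha$ is the posterior on the plan in force. This posterior is the same for all principals, since each principal's likelihood for the observations in $h$ cancels from Bayes' rule. The left side of (7) is convex in the vector $W$, so (2) again holds. ∎

*N.B.: The proof uses only an upper bound on a coalition's chance of success. The theorem therefore covers any seizure technology, varying arbitrarily with the history, in which $C$ succeeds with probability at most $q\,b(C)$.*

Disagreement can grow with the horizon. It stays bounded if the principals take one another's theories even slightly seriously, as in the "grain of truth" condition of Kalai and Lehrer (1993).

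**Corollary 1 (Humility suffices).** *Suppose the priors are mixtures of one finite list of models, and every principal gives every model probability at least $\mu$. Then, at every horizon, Theorem 1 applies with*

$$\Lambda\le1+2\ln(1/\mu)+3\ln(1+1/\varepsilon).$$

*Proof.* The likelihoods that two principals assign to a history differ by a factor of at most $1/\mu$. Their conditional likelihoods therefore differ by a factor of at most $1/\mu^2$. ∎

Theorem 1 needs $q$ to be small because the losers keep all their power. If power itself can be wagered, a nearly costless conflict can still be deterred.

**Corollary 2 (Staked power).** *Suppose lotteries are published, and the contract may reassign power at each history provided principal $j$ keeps at least $\phi b_j$, where $0<\phi\le1$. Put $\delta=\sqrt{\phi\Lambda}$. If $q\le e^{-2\delta}$, every Pareto-optimal $\pi_0$ has a repair that is durable under a suitable assignment of power and satisfies*

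$$V^j(\pi)+\varepsilon\ge e^{-\delta}\big(V^j(\pi_0)+\varepsilon\big)\qquad\text{for all }j.$$

*If $\pi_0$ maximizes $\sum_jb_j\ln(V^j+\varepsilon)$, then no coalition blocks at the time of signing with its original power either.*

*Proof.* Run the repairing agent with $\beta=1+\sqrt{\Lambda/\phi}$, so that $s_\beta\ge e^{-\delta}$. Lemma 3 gives the payoff bound.

Suppose the agent arrives at $h$ holding $\sigma$, which is efficient for weights $w$. Abbreviate $W^j(\sigma,h)$ to $W^j$, and assign the powers

$$p_j=\phi b_j+(1-\phi)c_j,\qquad c_j=\frac{w_jW^j}{\sum_iw_iW^i}.$$

For any $\rho$, the efficiency of $\sigma$ and Lemma 3 give

$$\sum_jc_j\frac{V^j(\rho\mid h)+\varepsilon}{W^j}\le\frac{\sum_jw_j\big(V^j(\sigma\mid h)+\varepsilon\big)}{\sum_jw_jW^j}\le\frac1{s_\beta}.$$

Together with (7), this bounds the corresponding $p$-weighted sum by

$$\frac{\phi\beta+1-\phi}{s_\beta}\le(1+\delta)e^\delta\le e^{2\delta}\le\frac1q.$$

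Lemma 1, with $p$ in place of $b$, gives durability.

For the last claim, the first-order condition for $\pi_0$ is $\sum_jb_j(V^j(\rho)+\varepsilon)/(V^j(\pi_0)+\varepsilon)\le1$. So the left side of (2) is at most $e^\delta$ at signing. ∎

### 3.6 The law is exact

The equation for $s$ can be written $s=\exp(-q\Lambda/s)$. The division by $s$ reflects the feedback described in the introduction: a concession that is itself honored only with probability $s$ must be $1/s$ times larger. The next theorem shows that no policy escapes this feedback.

**Theorem 2 (Unraveling theorem).** *Fix $x>0$, and let $q\to0$ with $\varepsilon=o(q)$. There are problems with equal powers and $D_\infty\le(x+o(1))/q$ in which one policy gives every principal $1-o(1)$, but:*

*(a) if $x\le1/e$, every durable policy gives every principal at most $\psi(x)+o(1)$;*

*(b) if $x>1/e$, no durable policy exists once $q$ is small enough.*

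*Up to constants, two principals suffice for nonexistence:*

*(c) For all sufficiently small $q$, there is a problem with two equal principals, $D_\infty\le70/q$ and $\varepsilon=q/8$ that has no durable policy. There is another with two equal principals, a common prior and $\varepsilon=e^{-150/q}$.*

*Proof.* See the appendix. ∎

With $\varepsilon=q^2$, the problems in (a) and (b) have $q\Lambda\le x+o(1)$. So neither the function $\psi$ nor the threshold $1/e$ in Theorem 1 can be improved. Part (c) shows that both $D$ and $\ln(1/\varepsilon)$ must appear in $\Lambda$.

**Corollary 3 (Enforcement threshold).** *Given $D$ and $\varepsilon$, let $q^*$ be the supremum of those $q\le1$ for which every problem with disagreement at most $D$ has a durable policy. Then*

$$q^*=\Theta\big(\max\{\varepsilon,\,1/\Lambda\}\big),$$

*with absolute constants. The same holds for two-principal problems.*

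*Proof.* If $q\le\varepsilon$, every policy is durable. If $q\le1/(e\Lambda)$, Theorem 1 applies.

Conversely, let $q=M\max\{\varepsilon,1/\Lambda\}$ for a large absolute constant $M$. If $q$ is too large for Theorem 2(c) to apply, the bound $q^*\le1$ suffices. Otherwise $\varepsilon\le q/8$, and $q\Lambda\ge M$ forces either $D\ge70/q$ or $\varepsilon\le e^{-150/q}$. Theorem 2(c) now applies, since lowering $\varepsilon$ or raising $q$ only makes blocking easier. ∎

## 4 Conclusion

The priority-shifting rule tells a shared agent how to be efficient under full commitment. Theorem 1 shows that one addition makes it last: a lottery over new priorities, with odds set by bargaining between the principals and the plan in force. Theorem 2 shows that, asymptotically and in the worst case, no other design does better.

### 4.1 Implications for contract design

When $q\Lambda$ is small, durability costs each principal at most about a fraction $q\Lambda$ of her expected utility. The worst-case cost does not rise continuously to total loss. The retained fraction falls to $1/e$, and then agreement can become impossible.

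### 4.2 Implications for shareable AI systems

A shared system does not need safeguards that grow stronger with its lifetime or its number of owners, provided their disagreement stays bounded. By Corollary 1, the strength required grows only logarithmically as the owners become more dismissive of one another's theories.

### 4.3 Implications for bargaining versus racing

Disagreement makes a treaty easier to sign and can make it impossible to keep. In Theorem 2(b), one contract promises every party almost everything she wants, yet every contract is blocked at some history. Corollary 2 offers a way out: let the bets be paid partly in control of the system.

### 4.4 Future work

Our recursion ranges over all plans and is not an efficient algorithm. The exact constants in Theorem 2 use many principals, and allow a successful coalition to commit to its new policy. The exact constants for two principals, and for a common prior, remain open. We also do not know whether the square root in Corollary 2 is necessary.

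## 5 Appendix

All parts of Theorem 2 come from one family of problems.

**Definition 3 (Relay problems).** The parameters are $k$, a depth $m$, lengths $N_1,\dots,N_m$, and probabilities $0<\eta\le\tau\le1/2$. The agent works on a succession of *projects*. Each has a rank in $\{0,\dots,m\}$ and an *owner*. A project of positive rank also has a nonempty set of *challengers*, which excludes its owner. A *failure* ends the problem with utility zero for everyone.

- A *draw among $C$* is an observation in $C\cup\{\text{failure}\}$. Each member of $C$ gives probability $1-\eta$ to being drawn herself. Each nonmember gives probability $1-\eta$ to failure. Everyone spreads the remaining $\eta$ evenly over the other outcomes. The principal drawn owns the next project.
- The problem begins with a draw among all principals for a project of rank $m$.
- A project of rank $r\ge1$ has $N_r$ steps. At each step the agent may *switch* or *continue*. Switching triggers a draw among the challengers for a project of rank $r-1$. Continuing leads to failure with probability $\eta/N_r$ according to the owner, and with probability $\tau$ according to everyone else.
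- A project of rank $r\ge1$ is completed after $N_r$ successful steps, and a project of rank $0$ is completed at once. Completion ends the problem, with utility $1$ for the owner and $0$ for the others.

Never switching gives every principal at least $(1-\eta)^2\ge1-2\eta$. Likewise, switching now and never again gives every challenger at least $1-2\eta$.

Let $T$ be the largest number of steps, along one path, in projects owned by a single principal. A successful step can raise $P^i/P^j$ only if $i$ is the owner, and then by a factor of at most $1/(1-\tau)$. There are at most $m+1$ draws, each contributing a factor of at most $k/\eta$. There is at most one failed step. Hence

$$D_\infty\le T\ln\frac1{1-\tau}+(m+1)\ln\frac k\eta+\ln\frac{\max_rN_r}{\eta}. \tag{8}$$

**Lemma 4 (Relay Lemma).** *Suppose every set of challengers has power at least $b_0$, and put $q'=qb_0(1-2\eta)-\varepsilon$. Let $\pi$ be durable. Suppose that at the start of every reachable project of rank $r-1$, the owner's value is at most $v$. Let $0<c\le q'/(v+\eta)$. If a project of rank $r$ is reachable, then $c\le1$, and its owner's value at its start is at most*

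$$\eta+(1+c\tau)^{-N_r}.$$

*Proof.* Write $N=N_r$ and number the steps $0,\dots,N-1$. Let $A_t$ be the probability that the agent continues at all steps before $t$ when it observes no failures. Thus $1=A_0\ge A_1\ge\dots\ge A_N$.

At a reachable step $t$, the challengers agree on the probability $I_t$ that the agent will eventually switch away from this project. Each challenger's value is at most $(v+\eta)I_t$. Their coalition does not block by switching now and never again, so some challenger's value is at least $q'$. Hence $I_t\ge c$, and in particular $c\le1$. If lotteries are published, this argument applies to each published record, and averaging again gives $I_t\ge c$.

Therefore, for every $t<N$,

$$cA_t\le\sum_{u=t}^{N-1}(1-\tau)^{u-t}(A_u-A_{u+1}).$$

Summing these inequalities from $t$ to $N-1$ gives $c\sum_{u=t}^{N-1}A_u\le(A_t-A_N)/\tau$. Since $A$ is nonincreasing,

$$A_t\ge A_N+c\tau\sum_{u=t+1}^{N}A_u.$$

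Backward induction now yields $A_t\ge(1+c\tau)^{N-t}A_N$, so $A_N\le(1+c\tau)^{-N}$. The owner expects at most $A_N$ from completion and at most $\eta$ from a switch. ∎

**Proof of Theorem 2(a) and (b).** Take

$$m=\lceil q^{-1/2}\rceil,\qquad k=m^2,\qquad\tau=q,\qquad\eta=q^2,\qquad N_r=N=\lceil x/q^2\rceil .$$

Let the challengers be the principals who have not yet owned a project. Then we may take $b_0=1-1/m$, so $q'=(1-o(1))q$. Nobody owns two projects on one path, so $T=N$, and (8) gives $D_\infty\le(x+o(1))/q$.

Define

$$F_q(v)=\eta+\Big(1+\frac{qq'}{v+\eta}\Big)^{-N},\qquad v_0=1,\qquad v_r=F_q(v_{r-1}).$$

By Lemma 4 and induction, under a durable policy the owner of a reachable project of rank $r$ has value at most $v_r$ at its start. At the root, every principal therefore has value at most $v_m+\eta$.

The map $F_q$ is increasing, and $F_q(1)<1$ for small $q$, so the sequence $(v_r)$ is nonincreasing. As $q\to0$, the map $F_q$ converges locally uniformly on $v>0$ to $F(v)=e^{-x/v}$. Thus, for each fixed $r$, $v_r$ tends to the iterate $F^r(1)$.

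The positive fixed points of $F$ are the solutions of $v\ln(1/v)=x$. So the iterates $F^r(1)$ decrease to $\psi(x)$ if $x\le1/e$, and to $0$ otherwise. Since $m\to\infty$, part (a) follows.

Now let $x>1/e$, and take $q$ small enough that $q'\ge q/2$ and $N\ge2$. Suppose $4\eta\le v\le x^2/256$. Then $y=qq'/(v+\eta)$ is at least $q^2/(4v)$, and $(1+y)^N\ge N^2y^2/4$. Consequently

$$F_q(v)\le\eta+\frac{64v^2}{x^2}\le\frac v2 .$$

For small $q$, the sequence $(v_r)$ falls below $x^2/256$ after a number of terms depending only on $x$. After $O(\ln(1/q))$ further terms it is at most $4\eta$. Hence $v_{m-1}\le4\eta$.

Projects of rank $m$ are reachable under every policy. If a durable policy existed, Lemma 4 with $v=4\eta$ would give $q'/(5\eta)\le1$. This is false for small $q$, which proves (b). ∎

**Proof of Theorem 2(c).** Take $k=2$, $\tau=1/2$, $\eta=q^2$ and $\varepsilon=q/8$. The sole challenger is whichever principal is not the owner. Then $b_0=1/2$, and $q'\ge q/4$ for small $q$. Put $c_r=2^rq/16$, let $m$ be the least index with $c_m>1$, and set

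$$N_r=\lceil2(r+1)/c_r\rceil.$$

For $q\le1/32$ we have $\eta\le2^{-r-1}$ whenever $r<m$.

Suppose a durable policy exists. We claim that, for $r<m$, the owner's value at the start of a reachable project of rank $r$ is at most $2^{-r}$. This is clear for $r=0$. Given the bound $v=2^{-(r-1)}$ at rank $r-1$, we have

$$\frac{q'}{v+\eta}\ge\frac{q/4}{2v}=c_r,$$

so Lemma 4 applies with $c=c_r$. For $r<m$, the inequality $1+y\ge2^y$ on $[0,1]$ then bounds the owner's value by

$$\eta+2^{-c_rN_r/2}\le2^{-r}.$$

This proves the claim. At $r=m$ the lemma gives $c_m\le1$, a contradiction.

We have $m=O(\ln(1/q))$ and

$$T\le\sum_rN_r\le m+\frac{32}{q}\sum_{r\ge1}(r+1)2^{-r}=m+\frac{96}q.$$

Since $96\ln2<70$, inequality (8) gives $D_\infty\le70/q$ for small $q$.

Finally, we move the disagreement into the utilities. Let $L^j(h)$ be the product of the ratios $P^j/P^1$ along $h$. Give both principals the prior $P^1$, and give principal $j$ the utility

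$$e^{-70/q}L^j(z)\,U^j(z)\in[0,1].$$

For every policy, this multiplies principal $j$'s value at $h$ by $e^{-70/q}L^j(h)$, which is at least $e^{-140/q}$. A block with cost $q/8$ in the original problem therefore remains a block with cost $e^{-140/q}q/8$ in the new one. That cost exceeds $e^{-150/q}$ for small $q$, so the new problem has no durable policy at $\varepsilon=e^{-150/q}$. ∎
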